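# Practical Stabilization of Switched Affine Systems: Size of $p$-Norm Lyapunov Functions and Linear Dwell-Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two costs of stabilizing a switched affine system with a weighted norm $\|Rx\|_p$: the number of rows of $R$ and the switching frequency. Cinto, Vallarella, Haimovich and Pellanda recently proved that every Hurwitz matrix has such a Lyapunov function for each $p\in(1,\infty)$. Their number of rows grows linearly with the ratios $\kappa_i=|\mathrm{Im}\,s_i|/|\mathrm{Re}\,s_i|$ of the eigenvalues $s_i$. We show that, for even integers $p$, the worst-case number of rows needed in dimension $n$ is exactly $n+(p/2-1)\lfloor n/2\rfloor$. For every other $p\in(1,\infty)$, the worst case over matrices with given ratios is $\sum_i(1+\kappa_i)^{1/p}$, up to factors depending only on $p$. We then modify their steepest-decrease strategy so that a sufficiently small dwell time $T$ gives a convergence region of radius $O(T)$. The strategy accepts any norm, polytopic ones included, that is an exponential control Lyapunov function of the convexified system. The order $T$ is optimal when no affine term vanishes.

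**Index Terms:** Switched systems, dwell-time switching, Lyapunov functions, practical stability.

## I. Introduction

A switched system is controlled by choosing which of finitely many vector fields acts on the state [1]. When these fields are affine, the operating point is typically an equilibrium of a convex combination only, and holding the state there requires unbounded switching rates [2]. If switches must be separated by a dwell time, the goal becomes a small convergence region around that point.

Several designs pursue this goal. In [3], the subsystem giving the steepest decrease of a quadratic function is selected, and a dwell time is enforced by space or time regularization; [4] derives switching laws from Lyapunov–Metzler inequalities; and [5] characterizes the polytopes that can be kept invariant under dwell time. Polytopes are natural target regions, but [6] shows that the strategy of [3] can fail with a polytopic Lyapunov function.

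Cinto, Vallarella, Haimovich and Pellanda [7] avoid this failure by using weighted $p$-norms. Their basic result [7, Th. II.1] is that a matrix is Hurwitz if and only if it has a Lyapunov function $\|Rx\|_p^p/p$, for any given $p\in(1,\infty)$. The construction builds on the polygonal norms of Polański [8]. It spends $m$ rows on a pair of eigenvalues $-\alpha\pm\mathrm j\omega$, where $\omega\tan(\pi/(2m))<\alpha$, so $m$ grows linearly with $\kappa=\omega/\alpha$. Under a dwell time $T$, the proof of [7, Th. III.4] certifies a region whose radius has order $T^{\min\{1/p,\,1-1/p\}}$.

This work improves both estimates. Our main result, Theorem II.1, is a sharp quantitative form of [7, Th. II.1]. For even $p$, it gives the exact worst-case number of rows, which depends only on $n$ and $p$ and equals the classical value $n$ at $p=2$. For the other $p\in(1,\infty)$, it replaces the order $\kappa$ by $\kappa^{1/p}$. It also shows that this order is necessary and that, in the worst case, the costs of different eigenvalues add up to within a constant factor. Our second result, Theorem III.2, obtains a radius $O(T)$ for small $T$ by evaluating the gradient at a slightly displaced state. Its hypothesis is weaker than that of [7] and admits polytopic norms. An example shows that the unmodified strategy cannot in general do better than order $\sqrt T$.

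The arguments draw on several earlier ideas.

- Lower bounds on the size of Lyapunov functions appear in [9] for families of matrices. Ours concern a single matrix.
- It is classical that the Euclidean plane embeds isometrically in $\ell_p^{p/2+1}$ for even $p$, and in no smaller dimension [10]. This gives our upper bound for even $p$ and underlies the case $n=2$ of the lower bound.
- Inverting the harmonic expansion of $|\langle u,\cdot\rangle|^p$ is the method of [11], [12] for lower bounds on the approximation of norms. In the plane it gives the exponent $1/(p+1)$. Our exponent $1/p$ comes from an $L^1$ version that exploits a one-sided bound on the derivative.
- Errors of order $T$ are familiar from periodic averaging and from sum-up rounding [13], which is used for practical stabilization in [14]. Those schemes follow a schedule or store past rounding errors. Here the subsystem is chosen from the current state, and a Lyapunov function certifies an invariant set close to the prescribed ball.
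- Taking a subgradient at the minimizer of an auxiliary problem follows the sample-and-hold design of [15]. We replace its quadratic penalty by a constraint built from the vector fields.

Section II treats the number of rows, and Section III the dwell time. Section IV contains examples, and Section V closes the paper. The longer proofs are in the appendices.

**Notation.** We write $\mathbb N_N:=\{1,\dots,N\}$, $\mathrm j$ for the imaginary unit, $e_i$ for the coordinate vectors, and $X_{i:}$ for row $i$ of $X$. Also, $t_+:=\max\{t,0\}$ and $\lceil t\rfloor^{p}:=|t|^p\operatorname{sign}t$, applied componentwise to vectors. The Euclidean distance to a set $\Omega$ is $\|x\|_\Omega$. For a norm $\Psi$, the induced matrix norm is also denoted by $\Psi$, and
$$\partial\Psi(y):=\{\nu:\langle\nu,y\rangle=\Psi(y),\ \langle\nu,z\rangle\le\Psi(z)\ \forall z\}.$$
The upper right Dini derivative is $D^+$, and $\mathcal K_\infty$, $\mathcal{KL}$ are the usual classes of comparison functions. For $\alpha,\omega>0$,
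$$C(\alpha,\omega):=\begin{bmatrix}-\alpha&-\omega\\ \omega&-\alpha\end{bmatrix}.$$

## II. Size of Weighted $p$-Norm Lyapunov Functions

### A. Problem Statement

The plant is
$$\dot x=f_\sigma(x):=A_\sigma x+b_\sigma,\qquad x\in\mathbb R^n,\quad \sigma(t)\in\mathbb N_N. \tag{1}$$
The designs in [2], [3], [7] start from the following hypothesis.

**Assumption 1.** There are $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ such that $A_\lambda:=\sum_i\lambda_iA_i$ is Hurwitz and $\sum_i\lambda_ib_i=0$.

For $p\in(1,\infty)$, let $V_{R,p}(x):=\frac1p\|Rx\|_p^p$, whose gradient is $R^\top\lceil Rx\rfloor^{p-1}$. The controllers of [7] require full column rank matrices $R,S$ such that
$$\langle\nabla V_{R,p}(x),Ax\rangle+V_{S,p}(x)\le0\qquad\forall x\in\mathbb R^n \tag{2}$$
with $A=A_\lambda$. For a Hurwitz matrix $A$, let $r_p(A)$ be the least number of rows of an $R$ for which (2) holds with some such $S$. By homogeneity and compactness, $R$ qualifies exactly when $\langle\nabla V_{R,p}(x),Ax\rangle<0$ for all $x\ne0$. In that case $S$ can be taken as a multiple of $R$.

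Our lower bounds hold under a weaker requirement. Call a full column rank matrix $R$ *nonexpansive for $A$* if
$$\|Re^{tA}x\|_p\le\|Rx\|_p\qquad\forall x\in\mathbb R^n,\ t\ge0,$$
and let $\bar r_p(A)$ be the least number of rows of such a matrix. Then $n\le\bar r_p(A)\le r_p(A)$. Both numbers are unchanged by similarity and by positive scaling of $A$.

### B. Sharp Bounds on the Number of Rows

Let $s_1,\dots,s_n$ be the eigenvalues of a Hurwitz matrix $A$, listed with multiplicity, and define
$$\kappa_i:=\frac{|\mathrm{Im}\,s_i|}{|\mathrm{Re}\,s_i|},\qquad K_p(A):=\sum_{i=1}^n(1+\kappa_i)^{1/p}.$$

**Theorem II.1.** *Let $p\in(1,\infty)$.*

*a) If $p$ is an even integer, then for every $n$,*
$$\max\{r_p(A):A\in\mathbb R^{n\times n}\text{ Hurwitz}\}=n+\Big(\frac p2-1\Big)\Big\lfloor\frac n2\Big\rfloor.$$

*If $p$ is not an even integer, there are $c_p,C_p>0$, depending only on $p$, such that the following hold for every $n$ and every Hurwitz $A\in\mathbb R^{n\times n}$:*

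*b) $\ c_p\max_i(1+\kappa_i)^{1/p}\le r_p(A)\le C_pK_p(A)$;*

*c) some Hurwitz $A'\in\mathbb R^{n\times n}$ with the same ratios $\kappa_1,\dots,\kappa_n$ satisfies $r_p(A')\ge c_pK_p(A)$.*

*Proof.* We combine the planar estimates of Appendix A with the two lemmas of Appendix B.

*Upper bounds.* The reduction to planar blocks follows [7]. Rescaling a real Jordan basis gives, for every $\varepsilon>0$,
$$A=P_\varepsilon(D+\varepsilon\mathcal N)P_\varepsilon^{-1}.$$
Here $D$ is block diagonal, with negative scalars and matrices $C(\alpha,\omega)$ as blocks, and $\mathcal N$ shifts the block coordinates along each Jordan chain. Neither $D$ nor $\mathcal N$ depends on $\varepsilon$.

Form a block-diagonal matrix $\hat R$ by assigning $1$ to each scalar block and a matrix $Q_m$ from Lemma A.2 to each planar block, with the same choice for equal blocks. Adding the block inequalities gives
$$\langle\nabla V_{\hat R,p}(z),Dz\rangle\le-\beta V_{\hat R,p}(z)$$
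for some $\beta>0$. The nonzero blocks of $\hat R\mathcal Nz$ form a sublist of the blocks of $\hat Rz$. Hölder's inequality therefore gives
$$\langle\nabla V_{\hat R,p}(z),\mathcal Nz\rangle\le\|\hat Rz\|_p^{p-1}\|\hat R\mathcal Nz\|_p\le pV_{\hat R,p}(z).$$
With $\varepsilon=\beta/(2p)$, the matrices $R=\hat RP_\varepsilon^{-1}$ and $S=(\beta/2)^{1/p}R$ satisfy (2).

Each real eigenvalue uses one row. By Lemma A.2, a conjugate pair with ratio $\kappa$ uses $p/2+1$ rows if $p$ is even, and at most $C_p(1+\kappa)^{1/p}$ rows otherwise. There are at most $\lfloor n/2\rfloor$ pairs, so the upper bounds in a) and b) follow.

*Lower bounds.* Lemma B.1 completes a). Now let $p$ not be an even integer, and let $c\in(0,1]$ be the constant of Lemma A.3.

For each conjugate pair $-\alpha\pm\mathrm j\omega$, there is $E\in\mathbb R^{n\times2}$ of rank two with $AE=EC(\alpha,\omega)$. If $R$ is nonexpansive for $A$, then $RE$ is nonexpansive for $C(\alpha,\omega)$. Hence $r_p(A)\ge c\max_i(1+\kappa_i)^{1/p}$, which is trivially true also when all eigenvalues are real.

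For c), take one block $[-1]$ for each real eigenvalue and one block $C(1,\kappa)$ for each conjugate pair with ratio $\kappa$. Call these blocks $B_1,\dots,B_k$. Set $\xi_1=1$, and choose $\xi_2,\dots,\xi_k$ successively, each so large that the eigenvalues remain simple and Lemma B.2 applies. Then $A'=\operatorname{diag}(\xi_1B_1,\dots,\xi_kB_k)$ satisfies
$$r_p(A')\ge\frac12\sum_{l=1}^k\bar r_p(B_l)\ge\frac c4K_p(A).$$
Take $c_p=c/4$. ∎

**Remark II.2.** If $p$ is not an even integer, the worst case over Hurwitz matrices with all $\kappa_i\le\kappa$ has order $n(1+\kappa)^{1/p}$, uniformly in $n\ge2$ and $\kappa\ge0$. The construction in [7] uses order $n(1+\kappa)$ rows in the worst case. In exchange for this saving, our matrix $R$ depends on $p$, whereas theirs does not.

## III. Practical Stabilization with a Radius Linear in the Dwell Time

In this section, $\Psi$ is any norm on $\mathbb R^n$ whose balls describe the target region. It may be a $p$-norm from Theorem II.1 or a prescribed polytopic norm $\|Rx\|_\infty$.

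### A. A Look-Ahead Lyapunov Function

We require $\Psi$ to be an exponential control Lyapunov function of the convexified system, in the following sense.

**Assumption 2.** There is $\mu>0$ such that
$$\min_{i\in\mathbb N_N}\langle\nu,f_i(y)\rangle\le-\mu\Psi(y)\qquad\forall y\ne0,\ \nu\in\partial\Psi(y).$$

The minimizing subsystem may depend on $\nu$, so no single subsystem has to point inward at a vertex of the ball. The next lemma shows that the assumption covers both the $p$-norm and the polytopic Lyapunov functions considered in [7].

**Lemma III.1.** *If Assumption 1 holds and, for some $\mu>0$, $\Psi(e^{tA_\lambda}y)\le e^{-\mu t}\Psi(y)$ for all $y$ and $t\ge0$, then Assumption 2 holds.*

*Proof.* For $\nu\in\partial\Psi(y)$, we have $\langle\nu,e^{tA_\lambda}y-y\rangle\le(e^{-\mu t}-1)\Psi(y)$. Dividing by $t$ and letting $t\to0^+$ gives $\sum_i\lambda_i\langle\nu,f_i(y)\rangle\le-\mu\Psi(y)$. ∎

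Fix $T>0$ and $\eta\in(0,1)$, and set
$$a:=\mu+\max_i\Psi(A_i),\qquad b:=\max_i\Psi(b_i),\qquad\gamma:=\tfrac12(1+\eta)\mu.$$
With $g_i(x):=f_i(x)+\gamma x$ and $\mathcal T:=[-T/2,T/2]^N$, define
$$Y(x,\tau):=x+\sum_{i=1}^N\tau_ig_i(x),\qquad W(x):=\min_{\tau\in\mathcal T}\Psi(Y(x,\tau)). \tag{3}$$
The variable $\tau_i$ will absorb the motion caused by subsystem $i$ during one dwell interval. The term $\gamma x$ supplies the decay.

Call $(\tau,\nu)$ an *optimal pair at $x$* if $\nu\in\partial\Psi(Y(x,\tau))$ and $\tau$ minimizes $\tau'\mapsto\sum_i\tau_i'\langle\nu,g_i(x)\rangle$ over $\mathcal T$. These are the necessary and sufficient first-order conditions for the convex problem (3). Thus optimal pairs exist, and each satisfies $W(x)=\Psi(Y(x,\tau))$. For a polytopic norm, one is obtained from a linear program and its dual.

### B. Switching Strategy

At each decision time $t_j$, starting from $t_0=0$, take any optimal pair $(\tau,\nu)$ at $x(t_j)$ and select
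$$\sigma(t_j)\in\operatorname*{arg\,min}_{i\in\mathbb N_N}\langle\nu,f_i(x(t_j))\rangle. \tag{4}$$
For $T=0$ and $\Psi(x)=\|Rx\|_p$ with $p\in(1,\infty)$, this is the selection rule of [7] away from the origin.

Either of two timing rules may be used. The *periodic* rule takes $t_{j+1}=t_j+T$. The *event-triggered* rule takes $t_{j+1}$ to be the infimum, possibly infinite, of the times $t>t_j$ at which keeping the subsystem would violate
$$W(x(t))\le\max\{\rho,\ e^{-\eta\mu(t-t_j)}W(x(t_j))\}, \tag{5}$$
where $\rho>0$ is the target radius. The following theorem is proved in Appendix C.

**Theorem III.2.** *Under Assumption 2, let $\eta\in(0,1)$ and $\rho,T>0$ satisfy*
$$\delta:=NT\Big(a+\frac b\rho\Big)\le\frac{(1-\eta)\mu}{4a}. \tag{6}$$
*Then $\Omega:=\{x:W(x)\le\rho\}$ is compact and*
$$\{x:\Psi(x)\le\rho\}\subseteq\Omega\subseteq\{x:\Psi(x)\le(1+\delta)\rho\}.$$
*Moreover, there is $\beta\in\mathcal{KL}$ such that every trajectory of (1), (4), under either timing rule, satisfies:*

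*a) consecutive decision times are at least $T$ apart;*

*b) $\|x(t)\|_\Omega\le\beta(\|x(0)\|_\Omega,t)$ for all $t\ge0$, so trajectories starting in $\Omega$ stay there;*

*c) $\Psi(x(t))\le(1+\delta)\max\{\rho,\ e^{-\eta\mu t}\Psi(x(0))\}$ for all $t\ge0$.*

**Remark III.3.** Let $T_M:=(1-\eta)\mu/(4Na^2)$. If $b>0$ and $T<T_M$, then (6) holds with
$$\rho=\frac ba\,\frac T{T_M-T}=O(T).$$
Alternatively, one may prescribe $\rho$ and a tolerance $\delta\le(1-\eta)\mu/(4a)$, and obtain the dwell time $T=\delta\rho/(N(a\rho+b))$. The norm enters these bounds only through $a$, $b$ and $\mu$.

### C. Optimality

Neither the order of the radius nor the hypothesis can be improved, in the following sense.

**Theorem III.4.** *Let $\Psi$ be a norm, let $\mu>0$, and define $a$ as above.*

*a) Every trajectory of (1) whose switches are at least $T$ apart satisfies*
$$\limsup_{t\to\infty}\Psi(x(t))\ge\frac{T\min_i\Psi(b_i)}{2+aT}.$$

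*b) Assumption 2 holds with this $\mu$ if and only if, for all $x_0\in\mathbb R^n$, $\eta\in(0,1)$ and $\varepsilon>0$, some trajectory from $x_0$ with a positive dwell time satisfies $\Psi(x(t))\le e^{-\eta\mu t}\Psi(x_0)+\varepsilon$ for all $t\ge0$.*

*Proof.* a) Suppose that $\Psi(x(t))\le\varrho$ for all large $t$. There are arbitrarily late intervals $(t,t+T)$ on which a single subsystem $i$ is active. On such an interval,
$$Tb_i=x(t+T)-x(t)-\int_t^{t+T}A_ix(s)\,\mathrm ds,$$
so $T\Psi(b_i)\le(2+aT)\varrho$.

b) Under Assumption 2, apply Theorem III.2 with small $\rho$ and $\delta$. Conversely, let $\nu\in\partial\Psi(x_0)$. On $[0,1]$, the trajectories from $x_0$ have uniformly bounded speed. Hence, with $M$ independent of the switching signal,
$$t\min_i\langle\nu,f_i(x_0)\rangle-Mt^2\le\langle\nu,x(t)-x_0\rangle\le(e^{-\eta\mu t}-1)\Psi(x_0)+\varepsilon$$
for $t\in[0,1]$. Compare the outer terms and let $\varepsilon\to0$. Then divide by $t$, and let $t\to0^+$ and $\eta\to1$. ∎

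## IV. Examples

### A. A Lightly Damped Oscillator

Let $A=C(1,1000)$. The construction of [7] requires $\tan(\pi/(2m))<10^{-3}$, that is, at least $1571$ rows for every $p$. Theorem II.1 gives $3$ rows for $p=4$ and $11$ rows for $p=20$.

For $p=3$, the coefficients of Lemma A.1 are $h_\ell=9/((4\ell^2-1)(4\ell^2-9))$, so $0<h_{10k}\le h_{10}k^{-4}$. The quantity in Lemma A.2 then satisfies
$$\Delta(10)\le2h_{10}\Big(1+\frac{20000}3\Big)\sum_{k\ge1}k^{-3}<0.93.$$
Thus $10$ rows suffice.

### B. A Square-Root Barrier for the Unmodified Strategy

Let $x=(u,v)$ and
$$f_1=-x+e_1,\qquad f_2=-x-e_1,\qquad f_3=2e_1,\qquad f_4=-2e_1.$$
Averaging the first two subsystems gives Assumption 1 with $A_\lambda=-I$. Fix $p\in(1,\infty)$ and choose $R$ so that
$$\Psi(x)^p=\|Rx\|_p^p=\tfrac12(|v+u|^p+|v-u|^p).$$
Then (2) holds with $S=p^{1/p}R$. Write $V=V_{R,p}$. For $v>0$, we have $pV=v^p\phi(u/v)$, where $\phi\ge1$ is analytic near zero and $\phi(z)=1+\frac12p(p-1)z^2+O(z^4)$.

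The time-regularized law of [7] switches when at least $T$ time units have elapsed and $\langle\nabla V,f_\sigma\rangle\ge-\eta V_{S,p}$. It then selects a minimizer of $\langle\nabla V,f_i\rangle$.

Set $v=\sqrt{(p-1)T/2}$. Subsystem 3 carries $(-T,v)$ to $(T,v)$ in time $T$. At the endpoint, $u/v=2v/(p-1)$, and therefore
$$\partial_uV=2v^p(1+O(T)),\qquad pV=v^p(1+O(T)).$$
The four directional derivatives are $-pV\pm\partial_uV$ and $\pm2\partial_uV$. For small $T$, the law thus switches to subsystem 4, which returns the state to $(-T,v)$. By symmetry the motion repeats. The closed loop has a periodic solution on which
$$\Psi(x(t))\ge\sqrt{(p-1)T/2}.$$

For the same plant and norm, Theorem III.2 applies with $\mu=1$, $a=b=2$ and $N=4$. Taking $\eta=1/2$ in Remark III.3 gives $\limsup_{t\to\infty}\Psi(x(t))\le272\,T$ for all $T\le1/256$. This bound is independent of $p$ and also holds for the limiting polytopic norm $|u|+|v|$.

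### C. A Plant without a Hurwitz Average

Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at angles $0,\pi/3,2\pi/3$, and take the six vector fields $(I-2u_ku_k^\top)x\pm e_1$. All matrices have trace zero, so Assumption 1 fails. Since $\max_k\langle u_k,x\rangle^2\ge\frac34\|x\|_2^2$, Assumption 2 holds for the Euclidean norm with $\mu=1/2$. By Theorems III.2 and III.4, the best achievable radius has order exactly $T$ as $T\to0$.

## V. Conclusion

We determined the worst-case size of weighted $p$-norm Lyapunov functions for Hurwitz matrices, exactly for even $p$ and up to factors depending on $p$ otherwise. We also showed that, under Assumption 2, a displaced steepest-decrease rule gives a convergence radius linear in a small dwell time, without smoothing the norm.

The constants $c_p$, $C_p$ and those in (6) were not optimized. When $p$ is not an even integer, we do not know whether equally spaced rows are exactly optimal in the plane, or how far $r_p(A)$ can fall below $K_p(A)$ for an individual matrix of large order.

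## Appendix A. Planar Blocks

Put $q:=p/2$. Functions of $\theta$ are $\pi$-periodic. Their integrals, norms, convolutions and Fourier coefficients refer to the measure $\mathrm d\theta/\pi$ and the basis $e^{2\mathrm j\ell\theta}$. The Fejér kernel is
$$\Phi_L(\theta):=\sum_{|\ell|<L}\Big(1-\frac{|\ell|}L\Big)e^{2\mathrm j\ell\theta}=\frac{\sin^2L\theta}{L\sin^2\theta}.$$
It is nonnegative, has mean one, and satisfies $\Phi_L(0)=L$. We first recall a classical expansion (compare [12, Lem. 2.1]).

**Lemma A.1.** *Write $|\sin\theta|^p=I_0\sum_{\ell\in\mathbb Z}h_\ell e^{2\mathrm j\ell\theta}$, with $I_0>0$, $h_0=1$ and $h_{-\ell}=h_\ell$. Then*
$$h_\ell=\frac{\ell-1-q}{\ell+q}\,h_{\ell-1},\qquad\ell\ge1. \tag{A.1}$$
*If $q$ is an integer, then $h_\ell\ne0$ exactly when $|\ell|\le q$. Otherwise, $|h_\ell|\ell^{p+1}$ lies between two positive constants, depending on $p$, for all $\ell\ge1$.*

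*Proof.* On $[0,\pi]$, the derivative of $\sin^{p+1}\theta\,\cos((2\ell-1)\theta)$ equals
$$\sin^p\theta\,\big[(q+\ell)\cos2\ell\theta+(q+1-\ell)\cos(2(\ell-1)\theta)\big].$$
Its integral vanishes, which gives (A.1) and the claim for integer $q$. For other $q$,
$$h_\ell=\frac{\Gamma(1+q)}{\Gamma(-q)}\,\frac{\Gamma(\ell-q)}{\Gamma(\ell+1+q)}\ne0,$$
and the last ratio is asymptotic to $\ell^{-p-1}$. ∎

Let $R$ have $m$ nonzero rows, written as $w_i^{1/p}[-\sin\theta_i,\ \cos\theta_i]$ with $w_i>0$. Scale $R$ so that $\sum_iw_i=1$, and define
$$F(\theta):=\frac1{I_0}\sum_{i=1}^mw_i|\sin(\theta-\theta_i)|^p.$$
This function is continuously differentiable and has mean one. Its Fourier coefficients are $h_\ell\hat w_\ell$, where $\hat w_\ell:=\sum_iw_ie^{-2\mathrm j\ell\theta_i}$. At $z=\varrho(\cos\theta,\sin\theta)$, with $\kappa=\omega/\alpha$,
$$\langle\nabla V_{R,p}(z),C(\alpha,\omega)z\rangle=-\alpha I_0\varrho^p\Big(F(\theta)-\frac\kappa pF'(\theta)\Big). \tag{A.2}$$

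**Lemma A.2.** *For $m\ge2$, let $Q_m$ have rows $[-\sin(i\pi/m),\ \cos(i\pi/m)]$, $i\in\mathbb N_m$. If*
$$\Delta(m):=2\sum_{k\ge1}|h_{km}|\Big(1+\frac{2km\kappa}p\Big)<1,$$
*then $\langle\nabla V_{Q_m,p}(z),C(\alpha,\omega)z\rangle<0$ for all $z\ne0$. The condition holds with $m=p/2+1$ if $p$ is even, and with some $m\le C_p(1+\kappa)^{1/p}$ otherwise.*

*Proof.* Here $F=1+2\sum_{k\ge1}h_{km}\cos(2km\theta)$. Since $p>1$, the differentiated series converges absolutely. Thus $F-\kappa F'/p\ge1-\Delta(m)$, and (A.2) gives the first claim.

For even $p$, Lemma A.1 gives $\Delta(q+1)=0$. Otherwise it gives
$$\Delta(m)\le M(1+\kappa)\,m^{-p}\sum_{k\ge1}k^{-p},$$
with $M$ depending only on $p$. ∎

**Lemma A.3.** *If $p\in(1,\infty)$ is not an even integer, there is $c\in(0,1]$, depending only on $p$, such that $\bar r_p(C(\alpha,\omega))\ge c(1+\omega/\alpha)^{1/p}$.*

*Proof.* Let $R$ be nonexpansive with $m$ nonzero rows. By (A.2), $F'\le pF/\kappa$. Since $F'$ has mean zero,
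$$\|F'\|_1=2\int(F')_+\le\frac{2p}\kappa. \tag{A.3}$$
We bound the same quantity from below. Implied constants depend only on $p$.

*Step 1: The rows are not equidistributed at fine scales.* Set $L=7m$ and $G(\theta):=\sum_iw_i\Phi_L(\theta-\theta_i)$. Let $\mathcal U$ be the union of the arcs of radius $\pi/(8m)$ centered at the $\theta_i$. Its measure is at most $1/4$. The mass of $\Phi_L$ outside the arc of this radius centered at zero is at most
$$\frac2{\pi L}\cot\frac\pi{8m}\le\frac{16m}{\pi^2L}<\frac14.$$
Consequently,
$$\|G-1\|_1\ge\int_{\mathcal U}(G-1)\ge\frac12. \tag{A.4}$$

*Step 2: Recovering $G$ from $F'$.* Put $\chi_0:=0$ and $\chi_\ell:=1/(\ell h_\ell)$ for $\ell\ne0$. Let $H$ be the trigonometric polynomial with coefficients
$$\hat H_\ell=\frac{\chi_\ell}{2\mathrm j}\Big(1-\frac{|\ell|}L\Big)_+.$$
Comparing Fourier coefficients gives $G-1=F'*H$.

By Lemma A.1, $\chi_\ell=O(|\ell|^p)$, and for $\ell\ge2$,
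$$\frac{\chi_{\ell-1}}{\chi_\ell}=\frac{\ell(\ell-1-q)}{(\ell-1)(\ell+q)}=1+O(1/\ell).$$
As $\chi$ is odd, it follows that $\chi_\ell-\chi_{\ell-1}=O(L^{p-1})$ for $-L<\ell\le L$. Hence $\hat H_\ell=O(L^p)$ and $\hat H_\ell-\hat H_{\ell-1}=O(L^{p-1})$. Each of these two sequences has at most $2L$ nonzero terms.

*Step 3: Bounding $H$.* We use the Carlson–Beurling argument. Since $|1-e^{2\mathrm j\theta}|^2=4\sin^2\theta$, Parseval's identity gives
$$\int|H|^2(1+4L^2\sin^2\theta)=O(L^{2p+1}).$$
Also, $\int(1+4L^2\sin^2\theta)^{-1}=(1+4L^2)^{-1/2}$. The Cauchy–Schwarz inequality yields $\|H\|_1=O(L^p)$. With (A.3) and (A.4),
$$\tfrac12\le\|F'\|_1\|H\|_1=O(m^p/\kappa).$$
Since $m\ge1$, we conclude that $1+\kappa=O(m^p)$. ∎

## Appendix B. Lower Bounds in Higher Dimension

A weight matrix need not be block diagonal, so one row could serve several blocks. The next two lemmas limit the resulting saving. Both proofs use the fact that appending zero rows preserves nonexpansiveness.

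**Lemma B.1.** *Let $p=2q$ be an even integer and $k=\lfloor n/2\rfloor$. Let $A(\alpha)\in\mathbb R^{n\times n}$ be block diagonal, with $k$ blocks $C(\alpha,1)$ and, if $n$ is odd, one block $[-\alpha]$. For all sufficiently small $\alpha>0$,*
$$\bar r_p(A(\alpha))\ge n+(q-1)k.$$

*Proof.* The claim is trivial if $n=1$ or $p=2$, so let $k\ge1$ and $p\ge4$. Suppose that nonexpansive matrices with $r=n+(q-1)k-1$ rows exist along a sequence $\alpha\to0$.

*Step 1: The undamped limit.* Identify the state with $(z,\zeta)\in\mathbb C^k\times\mathbb R$. The flow is $e^{-\alpha t}(e^{\mathrm jt}z,\zeta)$, and each weight matrix acts as
$$(z,\zeta)\mapsto\mathrm{Re}(Zz)+\zeta v,$$
where $Z\in\mathbb C^{r\times k}$ is injective and $v\in\mathbb R^r\setminus\{0\}$. If $n$ is even, omit $\zeta$ and $v$ throughout.

Complex linear changes of $z$ and scalings of $\zeta$ commute with the flow. We may therefore assume $Z^*Z=I$ and $\|v\|_2=1$, and pass to a convergent subsequence. In the limit, for every $y\in\operatorname{range}Z$ and $\zeta\in\mathbb R$, the function
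$$t\mapsto\sum_{l=1}^r\big(\mathrm{Re}(e^{\mathrm jt}y_l)+\zeta v_l\big)^p \tag{B.1}$$
is nonincreasing and periodic, hence constant.

*Step 2: No phase carries much mass.* Write $y_l=|y_l|e^{\mathrm j\varphi_l}$ and set $\zeta=0$. Since $h_1,\dots,h_q\ne0$, constancy of (B.1) gives
$$\sum_l|y_l|^pe^{2\mathrm j\ell\varphi_l}=0,\qquad1\le|\ell|\le q.$$
Thus $\sum_l|y_l|^p\Phi_{q+1}(\varphi_l-\varphi)=\|y\|_p^p$ for every $\varphi$. As the kernel is nonnegative,
$$(q+1)\sum_{l:\ \varphi_l\equiv\varphi\ (\mathrm{mod}\ \pi)}|y_l|^p\le\|y\|_p^p. \tag{B.2}$$

*Step 3: Counting rows.* The orthogonal projection $\Pi=ZZ^*$ has trace $k$. Let $d=\Pi_{i,i}>0$ be a largest diagonal entry, and take $y=\Pi e_i$. Then $y_i=d$, $\|y\|_2^2=d$, and $|y_l|\le(\Pi_{l,l}\Pi_{i,i})^{1/2}\le d$. By (B.2),
$$(q+1)d^p\le\|y\|_p^p\le d^{p-2}\|y\|_2^2=d^{p-1}. \tag{B.3}$$
Hence $k\le rd\le r/(q+1)$. For even $n$, this contradicts $r=k(q+1)-1$.

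*Step 4: Odd dimension.* Now $r=k(q+1)$, so every diagonal entry of $\Pi$ equals $d=1/(q+1)$. Fix any $i$ and take $y=\Pi e_i$. Equality holds in (B.3). Because $p>2$, every $|y_l|$ is $0$ or $d$. The support $J$ of $y$ therefore has $q+1$ elements, and it contains $i$. By (B.2), the numbers $e^{2\mathrm j\varphi_l}$, $l\in J$, are distinct.

The coefficient of $\zeta$ in (B.1) is independent of $t$ and changes sign under $t\mapsto t+\pi$. Consequently,
$$\sum_{l\in J}v_l\cos^{p-1}(t+\varphi_l)=0\qquad\forall t.$$
Expanding in exponentials gives
$$\sum_{l\in J}v_le^{-\mathrm j(p-1)\varphi_l}\big(e^{2\mathrm j\varphi_l}\big)^\ell=0,\qquad\ell=0,\dots,p-1.$$
Since $p\ge q+1$, this Vandermonde system forces $v_l=0$ on $J$. In particular $v_i=0$. As $i$ was arbitrary, this contradicts $\|v\|_2=1$. ∎

For the remaining exponents we separate the time scales of the blocks. Call a matrix *elementary* if it is a negative scalar or has the form $C(\alpha,\omega)$.

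**Lemma B.2.** *Let $p\in(1,\infty)$ not be an even integer. Let $B$ be block diagonal with elementary blocks and simple eigenvalues, and let $E$ be elementary. For all sufficiently large $\xi$,*
$$\bar r_p(\operatorname{diag}(B,\xi E))\ge\bar r_p(B)+\tfrac12\bar r_p(E).$$

*Proof.* It suffices to show that $r\ge\bar r_p(B)+\bar r_p(E)/2$ whenever nonexpansive matrices $[U_\xi\ X_\xi]$ with $r$ rows exist along a sequence $\xi\to\infty$. Here the columns are partitioned according to $B$ and $E$.

*Step 1: The limit.* Scaling the coordinates of one elementary block commutes with the flow. Normalize each corresponding block of columns to have Frobenius norm one, and pass to a subsequential limit $[U\ X]$. Then
$$\|Ue^{tB}x\|_p\le\|Ux\|_p,\qquad\|Xe^{tE}z\|_p\le\|Xz\|_p,\qquad t\ge0.$$
In particular, $\ker U$ is $B$-invariant. Since the eigenvalues are simple, it is a sum of coordinate subspaces of elementary blocks. The normalization forces $\ker U=\{0\}$, and likewise $\ker X=\{0\}$. Thus $U$ and $X$ are nonexpansive for $B$ and $E$, respectively.

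Next take $t=\xi^{-1/2}$ in
$$\|U_\xi e^{tB}x+X_\xi e^{t\xi E}z\|_p\le\|U_\xi x+X_\xi z\|_p.$$
The limit is $\|Ux\|_p\le\|Ux+Xz\|_p$ for all $x,z$. The gradient of $z\mapsto\|Ux+Xz\|_p^p$ therefore vanishes at zero:
$$\sum_{i=1}^r\lceil U_{i:}x\rfloor^{p-1}X_{i:}=0\qquad\forall x. \tag{B.4}$$

*Step 2: Isolated rows cannot be shared.* Partition the nonzero rows of $U$ into classes of parallel rows. Suppose that row $i$ is alone in its class. Choose $x_0$ with $U_{i:}x_0=0$ and $U_{l:}x_0\ne0$ for every other nonzero row.

Along $x=x_0+tU_{i:}^\top$, all terms of (B.4) except the $i$th are infinitely differentiable near $t=0$. The $i$th term is a positive multiple of $\lceil t\rfloor^{p-1}X_{i:}$. Since $p$ is not an even integer, $\lceil t\rfloor^{p-1}$ is not infinitely differentiable at zero. Hence $X_{i:}=0$.

*Step 3: Counting rows.* Suppose there are $n_1$ classes with one row and $n_2$ larger classes, and put $r'=r-n_1$. Then $r'\ge2n_2$. By Step 2, $X$ has at most $r'$ nonzero rows, so $r'\ge\bar r_p(E)$.

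Parallel rows $d_1u,\dots,d_lu$ can be merged into the single row $(\sum_i|d_i|^p)^{1/p}u$ without changing $\|Ux\|_p$. Thus $n_1+n_2\ge\bar r_p(B)$, and
$$r=n_1+r'\ge n_1+n_2+\frac{r'}2\ge\bar r_p(B)+\frac12\bar r_p(E).\qquad∎$$

## Appendix C. Proof of Theorem III.2

Assumption 2 and (6) are in force throughout. Since $a\ge\mu$, we have $\delta<1/4$. Also,
$$2a\delta\le\tfrac12(1-\eta)\mu=\mu-\gamma=\gamma-\eta\mu. \tag{C.1}$$
We use the bounds $\Psi(A_i+\gamma I)\le a$ and $\Psi(f_i(x)),\Psi(g_i(x))\le a\Psi(x)+b$.

### C.1. Auxiliary Estimates

**Lemma C.1.** *If $\tau\in\mathcal T$ and $y=Y(x,\tau)$, then*
$$\Psi(y-x)\le\tfrac12NT\big(a\Psi(x)+b\big)\le\delta\max\{\rho,\Psi(y)\}.$$

*Proof.* The first inequality follows from (3). Denote the middle term by $M$. Since $\Psi(x)\le\Psi(y)+M$ and $NTa\le\delta<1$,
$$2M\le NT\big(a\Psi(y)+b\big)+M\le\delta\max\{\rho,\Psi(y)\}+M.\qquad∎$$

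The next lemma shows that the selected subsystem can be kept for a full dwell interval.

**Lemma C.2.** *Let $i$ be selected by (4) at $x$, and let $\dot\psi=f_i(\psi)$ with $\psi(0)=x$. Then*
$$W(\psi(t))\le\max\{\rho,\ e^{-\eta\mu t}W(x)\},\qquad0\le t\le T.$$

*Proof.* Let $(\tau,\nu)$ be the optimal pair used in (4), and put $y_0=Y(x,\tau)$.

*Case 1: $W(x)\le\rho/2$.* Lemma C.1 gives $\Psi(x)\le\rho/2+\delta\rho$. As long as $\Psi(\psi)\le\rho$, we have $\Psi(\dot\psi)\le a\rho+b\le\delta\rho/T$. Since $1/2+2\delta<1$, the value $\Psi(\psi)$ cannot reach $\rho$ on $[0,T]$. Taking $\tau=0$ in (3) shows that $W\le\Psi$, and the claim follows.

*Case 2: $W(x)>\rho/2$.* Apply Assumption 2 at $y_0\ne0$ and use Lemma C.1 to obtain
$$\min_k\langle\nu,g_k(x)\rangle\le-(\mu-\gamma)W(x)+a\delta\max\{\rho,W(x)\}<0.$$
The strict inequality follows from (C.1) and $\max\{\rho,W(x)\}<2W(x)$. The index $i$ attains this minimum, because $g_k-f_k$ does not depend on $k$. Thus $\langle\nu,g_i(x)\rangle<0$, and the definition of an optimal pair forces $\tau_i=T/2$.

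It follows that $\tau(t):=\tau-te_i$ belongs to $\mathcal T$ for all $t\in[0,T]$. Put $y(t):=Y(\psi(t),\tau(t))$, so that $W(\psi(t))\le\Psi(y(t))$, with equality at $t=0$. Since $f_i(\psi)-g_i(\psi)=-\gamma\psi$, differentiation gives
$$\dot y=-\gamma y+d,\qquad d:=\gamma(y-\psi)+\sum_k\tau_k(t)(A_k+\gamma I)f_i(\psi).$$
By Lemma C.1, each of the two terms of $d$ has norm at most $a\delta\max\{\rho,\Psi(y)\}$. Whenever $\Psi(y)\ge\rho$, (C.1) therefore gives
$$D^+\Psi(y)\le-\gamma\Psi(y)+\Psi(d)\le-\eta\mu\Psi(y).$$
Hence $\Psi(y(t))\le\max\{\rho,e^{-\eta\mu t}\Psi(y_0)\}$ on $[0,T]$. ∎

### C.2. Closed-Loop Bounds

The function $W$ is continuous, being the minimum of a continuous function over a fixed compact set. By (3) and Lemma C.1,
$$W(x)\le\Psi(x)\le(1+\delta)\max\{\rho,W(x)\}. \tag{C.2}$$
This proves the compactness of $\Omega$ and both inclusions.

By Lemma C.2, (5) holds for at least $T$ time units after each decision. This proves a), and shows that trajectories exist for all $t\ge0$. Under either timing rule, (5) holds up to and including the next decision time. Induction on $j$ gives
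$$W(x(t))\le\max\{\rho,\ e^{-\eta\mu t}W(x(0))\},\qquad t\ge0. \tag{C.3}$$
Together, (C.2) and (C.3) prove c).

Finally, $(W-\rho)_+$ is continuous, is radially unbounded, and vanishes exactly on the compact set $\Omega$. It therefore lies between $\underline\alpha(\|\cdot\|_\Omega)$ and $\overline\alpha(\|\cdot\|_\Omega)$ for some $\underline\alpha,\overline\alpha\in\mathcal K_\infty$. By (C.3),
$$(W(x(t))-\rho)_+\le e^{-\eta\mu t}(W(x(0))-\rho)_+.$$
Thus b) holds with $\beta(s,t)=\underline\alpha^{-1}(e^{-\eta\mu t}\overline\alpha(s))$. ∎
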